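\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\dem}{\operatorname{dem}}

\title{Proportional Budget Allocations:\\ Exact PJR in Pseudo-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in participatory budgeting with additive utilities, a priceable bundle that satisfies proportional justified representation (PJR) exactly can be computed in pseudo-polynomial time. If utilities are integers between $0$ and $U$, the running time is polynomial in $U$ and the input size, for any number of voters and arbitrary costs. We also show that it is strongly NP-hard to satisfy PJR together with extended justified representation (EJR) up to one project, and to satisfy EJR under cost utilities. As a consequence, we determine the complexity of every combination of priceability, PJR, EJR and the up-to-one versions of the last two, for additive integer utilities written in unary.
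\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents vote on which public projects to fund from a limited budget. A central requirement is proportionality: a group that agrees on some projects, and could pay for them from its share of the budget, should be served about as well as if it had done so.

Several axioms make this precise. \citet{los} charted the implications among them and extended one of the most basic, \emph{proportional justified representation} (PJR), to arbitrary costs and additive utilities. For anyone who has to run an election, their chart raises a further question: which of these axioms, alone or together, can an efficient rule guarantee?

With one voter, satisfying PJR is the knapsack problem. It is therefore common to settle for guarantees that hold \emph{up to one project}, even though that project may be all that a group asks for. But knapsack is easy when utilities are small integers, as they are on a ballot with scores from $0$ to $10$. We show that PJR is then easy too, however many voters there are.

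\paragraph{State of the art.}
PJR \citep{sanchez} and the stronger \emph{extended justified representation} (EJR) \citep{aziz17} come from multi-winner voting, as does \emph{priceability} \citep{ps20}. In PB with additive utilities, \citet{pps} show that EJR bundles always exist. Their polynomial-time Rule X, or method of equal shares, is priceable and satisfies EJR up to one project. \citet{neoh} obtain the stronger axiom of full justified representation (FJR) up to one project in polynomial time.

Exact PJR was known to be tractable in three main cases. The first is $0/1$ utilities with arbitrary costs \citep{pps,los}. The second is unit costs with arbitrary utilities. The third is a constant number of voter types with polynomially bounded utilities or costs. The last two are due to \citet{baharav}. For an unbounded electorate, they leave the problem open even when costs and utilities are both bounded by constants. They also show that, in this case, PJR cannot be satisfied by any rule that is sequential in their sense, even with bounded look-ahead.

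For the stronger axioms the evidence is negative. FJR is strongly NP-hard to satisfy, also under cost utilities, where an approved project is worth its cost \citep{baharav}. For additive utilities so is EJR \citep{boehmer}, which answers a question of \citet{rey} about pseudo-polynomial algorithms. Under cost utilities, exact PJR and EJR were known to be weakly NP-hard, and relaxations of them to be tractable \citep{alt,brill}.

\paragraph{Contribution.}
Our main result is a deterministic rule that is priceable and satisfies PJR exactly (Theorem~\ref{thm:main}). With $n$ voters, $m$ projects and utilities in $\{0,\dots,U\}$, it uses $O(n^2m^4U^2)$ arithmetic operations, whatever the costs. It yields an additive approximation scheme for utilities in $[0,1]$ and a multiplicative one for cost utilities, both fully polynomial.

The obstacle is that PJR is coNP-complete to verify, even with unit costs and $0/1$ utilities \citep{aziz18}. We thus cannot simply look for an under-represented group and repair the bundle. However, a group that agrees on its projects can pay for them \emph{in any order}. Its repair therefore belongs to a class of order-preserving exchanges that is defined without reference to groups, and dynamic programming finds the best exchange in this class.

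We then locate the limits of this result. With utilities in unary, PJR and EJR up to one project are each tractable, but their conjunction is strongly NP-hard, even with unit costs (Theorem~\ref{thm:joint}). Since EJR implies both, this strengthens the hardness theorem of \citet{boehmer}. It leads to a classification of all combinations of five axioms (Theorem~\ref{thm:class}). PJR and EJR also differ in complexity under cost utilities (Theorem~\ref{thm:cost}). Table~\ref{tab:overview} gives an overview. One case is only partly settled: for unary costs and budget and binary utilities, we reduce PJR to polynomial local search (PLS), but give no polynomial-time algorithm.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
utilities & costs, budget & PJR & EJR\\
\midrule
$0/1$ & binary & P \citep{pps,los} & P \citep{pps}\\
binary & unit costs & P \citep{baharav} & NP-hard$^\dagger$\\
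unary & binary & \textbf{P} (Thm.~\ref{thm:main}) & NP-hard$^\dagger$\\
cost utilities & unary & \textbf{P} (Cor.~\ref{cor:cost}) & \textbf{NP-hard} (Thm.~\ref{thm:cost})\\
binary & unary & \textbf{reduces to PLS} (Cor.~\ref{cor:pls}) & NP-hard$^\dagger$\\
binary & binary & NP-hard (knapsack) & NP-hard (knapsack)\\
\bottomrule
\end{tabular}
\caption{Complexity of finding a bundle that satisfies an axiom exactly. ``Unary'' and ``binary'' refer to the encoding of integers. New results are in bold. Entries marked $\dagger$ are due to \citet{boehmer}.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

\subsection{The Participatory Budgeting Problem}

A \emph{PB-instance} has a set $N$ of $n$ voters, a set $C$ of $m$ projects with positive rational costs, a positive rational budget $l$, and rational utilities $u_i(c)\ge0$. Costs and utilities extend additively to sets. A \emph{bundle} $W\subseteq C$ is \emph{feasible} if $\cost(W)\le l$. Each voter's \emph{share} is $\beta=l/n$. An instance has \emph{cost utilities} if $u_i(c)\in\{0,\cost(c)\}$ for all $i$ and $c$; voter $i$ then \emph{approves} $c$ if $u_i(c)>0$.

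The axioms below are invariant under a common rescaling of all utilities. Utilities in $\{0,\dots,U\}$ thus correspond to multiples of $1/U$ in the $[0,1]$ normalization of \citet{los}.

In all search problems the output must be feasible. We call a search problem \emph{NP-hard} if an NP-complete problem can be decided in polynomial time using any oracle that solves it. It is \emph{strongly} NP-hard if this holds when all numbers are integers written in unary.

\subsection{Known Proportionality Axioms}

A non-empty group $S\subseteq N$ \emph{affords} $T\subseteq C$ if $\cost(T)\le|S|\beta$. Its \emph{demand} for $T$ and its \emph{representation} in $W$ are
\[
\dem(S,T)=\sum_{c\in T}\min_{i\in S}u_i(c),
\qquad
\rep(S,W)=\sum_{c\in W}\max_{i\in S}u_i(c).
\]
The next two definitions are often stated for $(\alpha,T)$-cohesive groups. We substitute the largest admissible function, $\alpha(c)=\min_{i\in S}u_i(c)$, which gives equivalent axioms.

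\begin{definition}[PJR; \citealp{los}]
A bundle $W$ satisfies \emph{PJR} if $\rep(S,W)\ge\dem(S,T)$ whenever $S$ affords $T$. It satisfies \emph{PJR-up-to-one} if, whenever $S$ affords $T$, this inequality holds or $\rep(S,W\cup\{a\})>\dem(S,T)$ for some $a\in C$.
\end{definition}

\begin{definition}[EJR; \citealp{pps}]
A bundle $W$ satisfies \emph{EJR} if, whenever $S$ affords $T$, some $i\in S$ has $u_i(W)\ge\dem(S,T)$. For \emph{EJR-up-to-one}, it also suffices that $u_i(W\cup\{a\})>\dem(S,T)$ for some $i\in S$ and $a\in C$.
\end{definition}

\begin{definition}[Priceability; \citealp{ps20,pps}]\label{def:price}
A bundle $W$ is \emph{priceable} if there are $b\ge l$ and payments $p_i(c)\ge0$ such that:
\begin{enumerate}
\item[(P1)] $p_i(c)=0$ if $u_i(c)=0$ or $c\notin W$;
\item[(P2)] $\sum_c p_i(c)\le b/n$ for every voter $i$;
\item[(P3)] $\sum_i p_i(c)=\cost(c)$ for every $c\in W$;
\item[(P4)] $\sum_{i:u_i(c)>0}\bigl(b/n-\sum_d p_i(d)\bigr)\le\cost(c)$ for every $c\notin W$.
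\end{enumerate}
\end{definition}

We use three known facts, and only in Section~\ref{sec:relations}.
\begin{enumerate}
\item[(F1)] EJR implies both PJR and EJR-up-to-one. Each of these two implies PJR-up-to-one \citep{los}.
\item[(F2)] Every PB-instance has a feasible bundle satisfying EJR, and even FJR: whenever $S$ affords $T$, $\max_{i\in S}u_i(W)\ge\min_{i\in S}u_i(T)$ \citep{pps}.
\item[(F3)] Rule X returns, in polynomial time, a feasible and priceable bundle satisfying EJR-up-to-one \citep{pps}.
\end{enumerate}

\section{A Novel Rule for PB}

In this section and the next, we multiply the costs and the budget by a common integer so that the costs and $\beta$ become integers. The numbers keep polynomial length. We also fix an arbitrary order of the voters and an arbitrary order of the projects.

\subsection{Funded Bundles}

\begin{definition}[Funded bundle]
A \emph{funded bundle} is a pair $(W,p)$, where $p$ consists of non-negative integer payments satisfying (P1)--(P3) with $b=l$. The \emph{worth} of $d\in W$ and the \emph{potential} of $(W,p)$ are
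\[
\theta(d)=\min\{u_i(d):p_i(d)>0\},
\qquad
\Phi(W,p)=\sum_{d\in W}\theta(d).
\]
\end{definition}

By (P2) and (P3), $W$ is feasible. Valuing a project by a utility threshold that all its payers meet is an idea from the expanding approvals rule \citep{ear,baharav}. That rule never revokes a purchase, whereas ours does.

We picture the budget as a row of $l$ unit \emph{coins}, of which each voter owns $\beta$. Write $W=\{d_1,\dots,d_s\}$ and $C\setminus W=\{c_1,\dots,c_q\}$, both in the fixed order. For $1\le h\le s$, \emph{pile} $h$ holds the coins spent on $d_h$, so it has $p_i(d_h)$ coins of voter $i$. Pile $0$ holds the unspent coins. The row lists the piles in the order $0,1,\dots,s$, and each pile is sorted by owner. Coins are never stored individually, since $n$ integers describe a pile.

\subsection{Ordered Exchanges}

\begin{definition}[Ordered exchange]\label{def:exchange}
An \emph{ordered exchange} for $(W,p)$ consists of a set $R\subseteq W$, indices $j_1<\dots<j_k$ in $\{1,\dots,q\}$ with $k\ge0$, thresholds $t_a\in\{u_i(c_{j_a}):i\in N\}\setminus\{0\}$, and sets of coins $X_1,\dots,X_k$, such that:
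\begin{enumerate}
\item[(E1)] $|X_a|=\cost(c_{j_a})$, and every owner of a coin in $X_a$ has utility at least $t_a$ for $c_{j_a}$;
\item[(E2)] every coin of $X_a$ lies in pile $0$ or in the pile of a project in $R$;
\item[(E3)] for $a<k$, every coin of $X_a$ precedes every coin of $X_{a+1}$ in the row.
\end{enumerate}
Its \emph{gain} is $\sum_{a=1}^k t_a-\sum_{d\in R}\theta(d)$. A funded bundle is \emph{stable} if no ordered exchange has positive gain.
\end{definition}

To \emph{execute} an exchange, we remove the projects in $R$, refund all their payers, and buy each $c_{j_a}$ with the coins in $X_a$.

\medskip\noindent
\textbf{Ordered Exchange Rule.} Start from the empty funded bundle. While the current funded bundle is not stable, execute an ordered exchange of maximum gain and form the new row of coins. Return the final bundle.

\begin{example}
Two voters share a budget of $6$. Project $d$ costs $4$ and gives each of them utility $5$. Projects $c_1$ and $c_2$ each cost $3$ and give each voter utility $3$. Rule X buys $d$, charges each voter $2$, and stops. This violates PJR, since $\dem(N,\{c_1,c_2\})=6$.

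For this funded bundle, coins $1$--$2$ form pile $0$ and coins $3$--$6$ form the pile of $d$. An exchange that adds a single project has gain $3-5<0$. The exchange with $R=\{d\}$ that spends coins $1$--$3$ on $c_1$ and coins $4$--$6$ on $c_2$ has gain $1$.
\end{example}

\begin{remark}
Definition~\ref{def:exchange} does not require the payers of one new project to value any of the others. An exchange of positive gain therefore need not reveal a violation of PJR. This is why testing stability can be easier than testing PJR.
\end{remark}

\section{Proportionality Properties of the Rule}

\begin{theorem}\label{thm:main}
On every PB-instance, the Ordered Exchange Rule returns a feasible bundle that satisfies PJR and is priceable with $b=l$. If all utilities lie in $\{0,\dots,U\}$, where $U\ge1$, the rule can be implemented with $O(n^2m^4U^2)$ arithmetic operations on integers of polynomial length.
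\end{theorem}

We show first that stability gives both axioms, and then that it can be reached efficiently.

\subsection{PJR and Priceability}

\begin{lemma}\label{lem:progress}
Executing an ordered exchange yields a funded bundle, and the potential increases by at least the gain.
\end{lemma}

\begin{proof}
By (E2), all coins in the sets $X_a$ are unspent after the refund. By (E3), these sets are disjoint. By (E1), each $c_{j_a}$ is paid in full by voters who value it at least $t_a>0$. So (P1)--(P3) hold, and the worth of $c_{j_a}$ is at least $t_a$. Projects in $W\setminus R$ keep their payments and hence their worth.
\end{proof}

\begin{lemma}\label{lem:stable}
If $(W,p)$ is stable, then $W$ satisfies PJR and is priceable with $b=l$.
\end{lemma}

\begin{proof}
Suppose that $S$ affords $T$. Put $\alpha(c)=\min_{i\in S}u_i(c)$ and
\[
R=\{d\in W\setminus T:\ p_i(d)>0\text{ for some }i\in S\}.
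\]
Let $Y$ be the set of coins owned by members of $S$ that are not spent on $T\cap W$. Each lies in pile $0$ or in the pile of a project in $R$. Moreover,
\[
|Y|\ \ge\ |S|\beta-\cost(T\cap W)\ \ge\ \cost(T\setminus W).
\]
List the projects $c\in T\setminus W$ with $\alpha(c)>0$ as $c_{j_1},\dots,c_{j_k}$, with increasing indices. Let $X_1$ consist of the first $\cost(c_{j_1})$ coins of $Y$, let $X_2$ consist of the next $\cost(c_{j_2})$ coins, and so on. Set $t_a=\alpha(c_{j_a})$. Every member of $S$ meets every one of these thresholds, so we have an ordered exchange. Its gain is at most $0$, which gives
\[
\sum_{c\in T\setminus W}\alpha(c)
\ \le\ \sum_{d\in R}\theta(d)
\ \le\ \sum_{d\in W\setminus T}\max_{i\in S}u_i(d).
\]
The second inequality holds because each $d\in R$ has a payer in $S$. Adding $\alpha(c)\le\max_{i\in S}u_i(c)$ for all $c\in T\cap W$ yields $\dem(S,T)\le\rep(S,W)$.

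For priceability it remains to check (P4). If it failed for $c\notin W$, pile $0$ would contain at least $\cost(c)$ coins whose owners value $c$ positively. Buying $c$ with them, with $R=\emptyset$ and the least positive utility for $c$ as threshold, would have positive gain.
\end{proof}

\subsection{Computing the Rule}

Searching an exponentially large neighbourhood by dynamic programming is a familiar technique in local search \citep{ahuja}. Two features make it work here. By (E3), we can scan projects and coins together and never return to either. Since piles are contiguous, we can decide whether to remove a project at the moment we reach its pile.

\begin{lemma}\label{lem:dp}
Let utilities lie in $\{0,\dots,U\}$, where $U\ge1$. Given a funded bundle, an ordered exchange of maximum gain can be found
\begin{enumerate}
\item[(a)] with $O(n^2m^3U)$ arithmetic operations on integers of polynomial length, and also
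\item[(b)] in time polynomial in $n$, $m$, $\log U$, $l$ and the largest cost.
\end{enumerate}
\end{lemma}

\begin{proof}
We encode exchanges as paths in a directed graph. Along a path we carry a \emph{label}, which is a non-negative integer or $\infty$.

\emph{Nodes.} For $0\le h\le s$ there are two kinds of nodes.
\begin{itemize}
\item At $\mathsf A(h,j)$, for $0\le j\le q$, each of $c_1,\dots,c_j$ has been skipped or paid for, and pile $h$ is available. Label $x$ means that its first $x$ coins have been passed.
\item At $\mathsf B(h,j,t)$, for $1\le j\le q$ and $t\in\{u_i(c_j):i\in N\}\setminus\{0\}$, we are paying for $c_j$ with threshold $t$, and piles $0,\dots,h$ have been passed. Label $x$ means that $x$ coins are still missing.
\end{itemize}

\emph{Arcs.} Fix $j$ and $t$, and call a coin \emph{eligible} if its owner values $c_j$ at least $t$. Let $z_h$ be the number of eligible coins in pile $h$, and let $e_h(x)$ be the number among its first $x$ coins. Let $f_h(y)$ be the least $x\ge0$ with $e_h(x)\ge y$, or $\infty$ if $y>z_h$. Write $y^+=\max(y,0)$. The following arcs are present whenever their endpoints exist. There is one arc of type 1 for each $h,j$, and one arc of each other type for each $h,j,t$.
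\begin{center}\small
\begin{tabular}{cllcl}
\toprule
type & action & arc & weight & label $x$ becomes\\
\midrule
1 & skip $c_j$ & $\mathsf A(h,j-1)\to\mathsf A(h,j)$ & $0$ & $x$\\
2 & pay within the pile & $\mathsf A(h,j-1)\to\mathsf A(h,j)$ & $t$ & $f_h(e_h(x)+\cost(c_j))$\\
3 & start paying & $\mathsf A(h,j-1)\to\mathsf B(h,j,t)$ & $t$ & $(\cost(c_j)-z_h+e_h(x))^+$\\
4 & keep $d_h$ & $\mathsf B(h-1,j,t)\to\mathsf B(h,j,t)$ & $0$ & $x$\\
5 & remove $d_h$, continue & $\mathsf B(h-1,j,t)\to\mathsf B(h,j,t)$ & $-\theta(d_h)$ & $(x-z_h)^+$\\
6 & remove $d_h$, finish & $\mathsf B(h-1,j,t)\to\mathsf A(h,j)$ & $-\theta(d_h)$ & $f_h(x)$\\
\bottomrule
\end{tabular}
\end{center}
Every arc maps $\infty$ to $\infty$. The graph is acyclic because $h+j$ increases along each arc, and every label map is non-decreasing. Call a path \emph{valid} if it starts at $\mathsf A(0,0)$ with label $0$ and ends at an $\mathsf A$-node with a finite label.

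\emph{From paths to exchanges.} Given a valid path, let $R$ contain the projects removed on its arcs of types 5 and 6. The new projects and their thresholds are those on its arcs of types 2 and 3. On an arc entered with label $x$, give the current project $c_j$ the following eligible coins of pile $h$:
\begin{itemize}
\item type 2: the first $\cost(c_j)$ after position $x$;
\item type 3: the first $\min(\cost(c_j),z_h-e_h(x))$ after position $x$;
\item type 5: the first $\min(x,z_h)$;
\item type 6: the first $x$.
\end{itemize}
These coins exist because all labels on the path are finite. The labels then have their stated meanings. Hence each new project receives exactly its cost, in coins that come after all those used earlier. This gives (E1) and (E3). For $h\ge1$, a path reaches a node $\mathsf A(h,\cdot)$ only after an arc of type 6 has removed $d_h$, so (E2) holds too. No project is removed twice, so the gain equals the weight of the path.

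\emph{From exchanges to paths.} Given an ordered exchange, process $c_1,\dots,c_q$ in order, using type 1 for projects that are not bought. We maintain the following invariant at $\mathsf A$-nodes: the last coin that the exchange has used so far lies in the current pile $h$, at a position $x^*$ that is at least the label $x$. Before any coin is used, $h=0$ and we put $x^*=0$.

Consider $c_{j_a}$, with threshold $t_a$. By (E1) and (E3), the coins of $X_a$ are eligible and come after position $x^*$ of pile $h$. If they all lie in pile $h$, take the arc of type 2. If $x'$ is the position of the last of them, then $e_h(x')\ge e_h(x)+\cost(c_{j_a})$. So the new label is at most $x'$.

Otherwise the last coin of $X_a$ lies in a pile $h'>h$. Take the arc of type 3. For each pile strictly between $h$ and $h'$, take type 5 if it meets $X_a$, and type 4 if not. Then take type 6 into pile $h'$. The set $X_a$ has at most $z_h-e_h(x)$ coins in pile $h$, and at most $z_g$ in any later pile $g$. Thus the label at each $\mathsf B$-node is at most the number of coins of $X_a$ in the piles not yet passed. The label after the arc of type 6 is therefore at most the position of the last coin of $X_a$, which restores the invariant.

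The resulting path is valid. It removes only projects whose piles meet some $X_a$, and these belong to $R$ by (E2). Its weight is therefore at least the gain. Together, the two directions show that a valid path of maximum weight yields an exchange of maximum gain.

\emph{Computation.} There are $O(nm^2)$ nodes and arcs. A pile consists of at most $n$ runs of coins with the same owner, so a label map takes $O(n)$ operations to evaluate. Finite labels are at most the larger of $l$ and the largest cost.

For (a), all path weights are integers in $[-mU,mU]$. For each node and each weight, store the least label with which a path of that weight from the start reaches the node. Since the label maps are non-decreasing, this table can be filled in topological order, extending only the stored labels. This takes $O(nm^2\cdot mU\cdot n)$ operations.

For (b), store instead, for each node and each finite label, the greatest weight of a path that reaches the node with that label. In both cases predecessor pointers recover an optimal path, and hence the exchange.
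\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After rescaling, utilities lie in $\{0,\dots,U\}$ for some $U\ge1$. The potential is then an integer between $0$ and $mU$. By Lemma~\ref{lem:progress}, each executed exchange raises it by at least $1$. So the rule stops after at most $mU+1$ applications of Lemma~\ref{lem:dp}(a). The final funded bundle is feasible and stable, and Lemma~\ref{lem:stable} applies.
\end{proof}

\subsection{Large Utilities and Cost Utilities}

Large utilities can be rounded, as in the approximation scheme for knapsack \citep{ibarra}. For $\delta>0$, run the rule on the utilities $u'_i(c)=\lceil u_i(c)/\delta\rceil$. Rounding up does not change which utilities are zero, so the output $W$ is priceable with $b=l$ in the original instance. Since $u_i(c)\le\delta u'_i(c)\le u_i(c)+\delta$, PJR for $u'$ gives
\begin{equation}\label{eq:round}
\rep(S,W)\ \ge\ \dem(S,T)-m\delta\qquad\text{whenever $S$ affords $T$.}
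\end{equation}
Taking $\delta=\varepsilon/m$ proves the following.

\begin{corollary}
Let utilities lie in $[0,1]$, and let $\varepsilon\in(0,1)$ be rational. In time polynomial in the input size and $1/\varepsilon$, one can find a feasible, priceable bundle $W$ such that $\rep(S,W)\ge\dem(S,T)-\varepsilon$ whenever $S$ affords $T$.
\end{corollary}

\begin{corollary}\label{cor:cost}
Under cost utilities with integer costs, a feasible, priceable PJR bundle can be found in time polynomial in the input size and the largest cost. For rational $\varepsilon\in(0,1)$, one can also find, in time polynomial in the input size and $1/\varepsilon$, a feasible, priceable bundle $W$ such that $\rep(S,W)\ge(1-\varepsilon)\dem(S,T)$ whenever $S$ affords $T$.
\end{corollary}

\begin{proof}
The first claim is a special case of Theorem~\ref{thm:main}. For the second, discard all projects that cost more than $l$. No group affords them, and they satisfy (P4) with $b=l$. Round with $\delta=\varepsilon\beta/(2m)$, so that utilities become at most $\lceil2nm/\varepsilon\rceil$.

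Let $S$ afford $T$. We may assume that all members of $S$ approve all of $T$, so $\dem(S,T)=\cost(T)$. If $\cost(T)\ge\beta/2$, the claim follows from \eqref{eq:round}. If $T\subseteq W$, it is immediate. Otherwise $\cost(T)<\beta/2$, and (P4), applied to a project in $T\setminus W$, shows that $S$ has less than $\beta/2$ left. Its members have then spent more than $\beta/2$ on projects they approve. Hence $\rep(S,W)>\beta/2>\cost(T)$.
\end{proof}

\begin{corollary}\label{cor:pls}
Let costs and budget be integers in unary, and let utilities be integers in binary. Finding a priceable PJR bundle reduces in polynomial time to a problem in PLS. In particular, it is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}

\begin{proof}
Multiplying costs and budget by $n$ makes $\beta$ an integer. Funded bundles have polynomial size and can be recognized and evaluated in polynomial time, and the empty one is a starting point. By Lemmas~\ref{lem:progress} and~\ref{lem:dp}(b), in polynomial time we can either raise $\Phi$ or establish stability. Thus finding a stable funded bundle is in PLS, and Lemma~\ref{lem:stable} gives the reduction. No problem in PLS is NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ \citep{jpy}.
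\end{proof}

\section{Computational Relations Between Axioms}\label{sec:relations}

We now ask how much more an efficient rule could guarantee. Our reductions give each voter a personal project that she can afford alone, a device used by \citet{baharav} for FJR. The first two combine it with an amplified form of the classical encoding of cliques as bicliques \citep{johnson}. \textsc{Clique} and \textsc{Exact Cover by 3-Sets} are NP-complete \citep{gj}.

Given a simple graph $G=(V,E)$ and an integer $2\le k\le|V|$, put
\[
M=|V|(3k+2)+3,\qquad r=M\binom k2 .
\]
Let $N_0$ be a set of $r+3k$ voters. Assign three of them to each vertex, with no voter assigned twice; this is possible because $r\ge3|V|$. For each edge create $M$ \emph{public} projects. They are approved by all voters of $N_0$ except the six assigned to the endpoints of the edge.

\begin{lemma}\label{lem:clique}
(a) If $G$ has a $k$-clique, then some $r$ voters of $N_0$ approve $r$ public projects in common.

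(b) Let $Q$ be a non-empty set of public projects, and let $X\subseteq N_0$ satisfy $|X|\ge|Q|$. If every voter in $X$ approves at least $r-2$ projects of $Q$, then $G$ has a $k$-clique.
\end{lemma}

\begin{proof}
(a) Take the $r$ projects of the edges in the clique, and the $r$ voters not assigned to its vertices.

(b) Since $X$ is non-empty, $r-2\le|Q|\le|X|\le r+3k$. So at most $3k+2$ voters of $N_0$ lie outside $X$. Let $K$ be the set of vertices all three of whose voters lie outside $X$. Then $|K|\le k$.

A vertex $v\notin K$ has a voter in $X$, who disapproves at most $|Q|-(r-2)\le3k+2$ projects of $Q$. Hence at most $3k+2$ projects of $Q$ come from edges incident to $v$. The number of projects of $Q$ that come from edges inside $K$ is therefore at least
\[
r-2-|V|(3k+2)\ =\ M\left(\binom k2-1\right)+1 .
\]
So $K$ spans at least $\binom k2$ edges, and it is a $k$-clique.
\end{proof}

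\subsection{PJR, EJR-up-to-one, and Priceability}

\begin{theorem}\label{thm:joint}
Finding a bundle that satisfies both PJR and EJR-up-to-one is strongly NP-hard, even with unit costs and only two distinct positive utility values.
\end{theorem}

\begin{proof}
Take $N=N_0$, unit costs and $l=n$. A public project gives utility $1$ to the voters who approve it. Each voter $i$ also has a personal project $g_i$, which gives her utility $r-2$. All other utilities are $0$. Let $W_0=\{g_i:i\in N\}$.

Suppose $G$ has no $k$-clique, and let $W$ be a feasible PJR bundle. Let $Q$ be the set of its public projects, and let $X=\{i:g_i\notin W\}$. Feasibility gives $|Q|\le|X|$. Each voter affords her personal project, so by PJR each $i\in X$ approves at least $r-2$ projects of $Q$. Lemma~\ref{lem:clique}(b) forces $Q=\emptyset$, and then $X=\emptyset$. Thus $W_0$ is the only feasible PJR bundle. By (F1) and (F2), it satisfies EJR.

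Suppose $G$ has a $k$-clique. By Lemma~\ref{lem:clique}(a), some group affords a set for which its demand is $r$. But $u_i(W_0\cup\{a\})\le r-1$ for all $i$ and $a$, so $W_0$ fails EJR-up-to-one.

A bundle satisfying both axioms exists by (F1) and (F2). It equals $W_0$ if and only if $G$ has no $k$-clique. All numbers in the instance are polynomial in $|V|$.
\end{proof}

\begin{theorem}\label{thm:class}
Let $\mathcal A$ be any set of axioms among priceability, PJR, PJR-up-to-one, EJR and EJR-up-to-one. For integer utilities in unary and arbitrary costs, a bundle satisfying $\mathcal A$ can be found in polynomial time if $\mathcal A$ is contained in one of the sets
\begin{enumerate}
\item[(i)] $\{$priceability, PJR-up-to-one, PJR$\}$,
\item[(ii)] $\{$priceability, PJR-up-to-one, EJR-up-to-one$\}$.
\end{enumerate}
In every other case the problem is strongly NP-hard.
\end{theorem}

\begin{proof}
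Case (i) follows from Theorem~\ref{thm:main}, and case (ii) from (F1) and (F3). Any other $\mathcal A$ contains EJR, or both PJR and EJR-up-to-one. By (F1), it implies the latter two. Consider the instance of Theorem~\ref{thm:joint}. There $W_0$ is priceable, since each voter can spend her whole share on her personal project. If $G$ has no $k$-clique, then $W_0$ also satisfies EJR, and so it is the unique feasible bundle satisfying $\mathcal A$. If $G$ has a $k$-clique, then $W_0$ does not satisfy $\mathcal A$.
\end{proof}

\subsection{PJR and EJR under Cost Utilities}

Under cost utilities, a valuable personal project must be expensive. We therefore give each voter a team that covers all but one unit of its cost. The team also has a fallback project, so that its money is never free for other uses.

\begin{theorem}\label{thm:cost}
Under cost utilities, finding an EJR bundle is strongly NP-hard.
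\end{theorem}

\begin{proof}
Start from $N_0$ and the public projects, each of cost $1$. For each $i\in N_0$, add a team $P_i$ of $r-3$ new voters and two projects. Project $g_i$ costs $r-2$ and is approved by $P_i\cup\{i\}$. Project $g'_i$ costs $r-3$ and is approved by $P_i$. There are no further approvals, and $l=n=(r-2)|N_0|$.

Let $W$ be a feasible EJR bundle, which exists by (F2). Let $Q$ be the set of its public projects. We show that $Q\ne\emptyset$ if and only if $G$ has a $k$-clique.

If $G$ has a $k$-clique, then by Lemma~\ref{lem:clique}(a) and EJR some voter of $N_0$ has utility at least $r$. Without public projects her utility would be at most $r-2$. So $Q\ne\emptyset$.

Conversely, suppose $Q\ne\emptyset$, and let $X=\{i\in N_0:g_i\notin W\}$. Each team $P_i$ affords $\{g'_i\}$, so $W$ contains $g_i$ or $g'_i$. Therefore
\[
l\ \ge\ \cost(W)\ \ge\ |Q|+(r-2)|N_0|-|X|,
\]
which gives $|X|\ge|Q|$. For $i\in X$, the group $P_i\cup\{i\}$ affords $\{g_i\}$, so one of its members has utility at least $r-2$. Members of $P_i$ have utility at most $r-3$. Hence $i$ approves at least $r-2$ projects of $Q$, and Lemma~\ref{lem:clique}(b) gives a $k$-clique.
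\end{proof}

Demands in this instance are integers of size at most $l$, so meeting them within a factor $1-\varepsilon$, for $\varepsilon<1/l$, means meeting them exactly. Unless $\mathrm P=\mathrm{NP}$, neither part of Corollary~\ref{cor:cost} extends to EJR.

\subsection{PJR and Weaker Cohesiveness}

The proof of Lemma~\ref{lem:stable} uses that a group agrees on each project in its demand. \emph{Full PJR} drops this condition and requires $\rep(S,W)\ge\min_{i\in S}u_i(T)$ whenever $S$ affords $T$. It was introduced for multi-winner voting by \citet{kalayci}, and stated in this form by \citet{baharav}. By (F2), it can always be satisfied.

\begin{proposition}
For additive utilities and arbitrary costs, finding a bundle that satisfies full PJR is strongly NP-hard.
\end{proposition}

\begin{proof}
Take an instance of \textsc{Exact Cover by 3-Sets} with $3k$ elements, and put $L=3k+2$. The voters are the elements and one further voter $z$. Let $l=k(3k+1)$, so $\beta=k$. Each voter has a personal project of cost $k$. Its utility is $1$ for an element and $(k-1)L+1$ for $z$. Each given triple is a project of cost $3k+1$, with utility $kL$ for its three elements and $L$ for $z$. All other utilities are $0$. Let $W$ be feasible and satisfy full PJR. We show that $W$ contains a triple if and only if an exact cover exists.

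If $T$ is an exact cover, then $N$ affords $T$ and every voter has $u_i(T)=kL$. A bundle without triples gives $N$ representation at most $3k+(k-1)L+1=kL-1$. So $W$ contains a triple.

Conversely, suppose $W$ contains $j\ge1$ triples, which cover $e\le3j$ elements. Each uncovered element must receive her personal project. These projects and the triples cost $j(3k+1)+(3k-e)k\ge3k^2+j$ in total, so the personal project of $z$ does not fit. Full PJR for $\{z\}$ then gives $jL\ge(k-1)L+1$, so $j\ge k$. Since $k$ triples exhaust the budget, $j=k$ and no element is uncovered.
\end{proof}

\section{Conclusions and Future Work}

When utilities are polynomially bounded integers, exact PJR is compatible with priceability and polynomial running time, for arbitrary costs and electorates. Among the five axioms of Theorem~\ref{thm:class} there are then exactly two maximal tractable combinations, unless $\mathrm P=\mathrm{NP}$. Rule X attains one and the Ordered Exchange Rule attains the other.

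Three questions remain open here. Can PJR be satisfied in polynomial time when utilities are written in binary and costs are small, or even bounded by a constant? Is there a fully polynomial multiplicative approximation scheme for all additive utilities? Finally, Theorem~\ref{thm:joint} does not cover cost utilities, where a pseudo-polynomial rule might combine exact PJR with EJR-up-to-one.

\end{document}
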